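\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}
\title{Weight Shrinking Yields Exponentially Fast Large Margin Perceptron Learning\\ on Every Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Stochastic gradient descent on the SVM objective is a perceptron with margin whose weight vector is shrunk at every step. We exhibit a predetermined sequence of learning rates, built from binomial coefficients, under which a fixed combination of two iterates converges exponentially fast to the exact SVM solution. This holds for every training set, every value of the regularization parameter and every order of presentation within the epochs. The rate depends on the data, but the algorithm has nothing to tune. It needs no dual variables, no variance reduction and no non-degeneracy assumption. In particular, on any given separable set a fraction $1-\epsilon$ of the maximum margin is reached in $O(\ln\epsilon^{-1})$ epochs. In contrast, on a set of three patterns no choice of learning rates makes the iterates at the ends of the epochs, or any average of them, converge faster than $1/t$ for all orders. The same schedule makes the Lagrangian subgradient method recover primal solutions of linear programs exponentially fast.
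\end{abstract}

\section{Introduction}
A large margin is the classical safeguard against overfitting in linear classification, and Support Vector Machines (SVMs) \cite{Vap} seek it by solving a quadratic program. The perceptron \cite{Ros,Nov} is a much simpler device. It holds one weight vector, examines one pattern at a time and adds the pattern to the vector if a linear test fails. Much work has been devoted to the question of how closely, and how quickly, a rule of this kind can approach the SVM solution.

Methods working in the dual set the standard. Dual coordinate descent reaches accuracy $\epsilon$ in $O(\ln\epsilon^{-1})$ passes on every training set, with a constant depending on the set \cite{HCL}. To do so it stores and revises one variable per pattern. Variance reduction achieves such rates without that storage \cite{JZ}, but relies on a smoothness which the hinge loss lacks.

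The guarantees for perceptron-like rules are polynomial in $1/\epsilon$. The perceptron with margin \cite{DH} secures up to half of the maximum margin \cite{KM}, while ROMMA \cite{LL} and ALMA \cite{Gen} secure a fraction $1-\epsilon$ after $O(\epsilon^{-2})$ updates. For the 1-norm soft margin problem NORMA \cite{KSW} and Pegasos \cite{SSS} perform stochastic gradient descent, in which the regularizer appears as a shrinking of the weight vector. Panagiotakopoulos and Tsampouka \cite{PT12} studied this ingredient in isolation. They observed that shrinking is equivalent to letting the learning rate and the margin threshold grow together. They also showed that shrinking on margin errors gives a fraction $1-\epsilon$ of the maximum margin in $O(\epsilon^{-2})$ updates, or in $O(\epsilon^{-1}\ln\epsilon^{-1})$ updates if its strength is matched to the value of that margin.

Exponential rates for primal methods are known under further assumptions. Geometrically decreasing steps suffice if the objective is sharp, i.e., grows linearly away from its minimizers \cite{Gof,YL,LZSL}. The SVM objective, however, grows only quadratically in the directions orthogonal to the patterns lying on the margin. Wang, Min and Wu \cite{WMW} maximize the margin exponentially fast by full gradient steps and rescalings with data-dependent parameters. They assume that the support vectors span the data and all have positive dual variables. The adaptive method of Davis and Jiang \cite{DJ} converges locally at a nearly exponential rate on non-smooth problems of generic structure. For the related Frank--Wolfe method with predetermined steps, strict complementarity gives an objective error of $O(t^{-2})$ \cite{Bach,WKP}.

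We show here that plain stochastic gradient descent can solve the SVM problem exponentially fast with none of these assumptions. The patterns are presented in complete epochs, in arbitrary orders. The learning rates are fixed in advance and depend only on the number of patterns and the regularization parameter. The output is a second weight vector which receives the same patterns as the first but is shrunk more strongly. We prove that the second vector cannot be dispensed with, that sampling with replacement destroys the result and that no rate beyond exponential is possible. To our knowledge, no exponential rate valid for all training sets was previously known for a subgradient method with predetermined steps.

Our starting point is the equivalence of \cite{PT12}. Once it is centered at the SVM solution, it turns the algorithm near that solution into subgradient descent on a piecewise linear function, with no remainder term. That function usually has infinitely many minimizers, and the descent settles on one which does not correspond to the solution. We prove that it settles so precisely that the unknown limit can be subtracted away.

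Section 2 defines the algorithms and Sect.~3 analyzes them. Section 4 discusses their implementation and Sect.~5 concludes. Three lemmas are proved in the Appendix.

\section{The Algorithms}
We are given patterns $\vec y_1,\dots,\vec y_m\in\mathbb R^d$. Each has been multiplied by its label, and a bias, if desired, is provided by an additional constant coordinate \cite{DH}. When a kernel is used, $\mathbb R^d$ stands for the span of the patterns in the feature space. Separability is not assumed. For $\lambda>0$ we seek the minimizer $\vec w^*$ of
\begin{equation}\label{obj}
F(\vec w)=\frac\lambda2\|\vec w\|^2+\frac1m\sum_{k=1}^m\ell_k(\vec w),\qquad
\ell_k(\vec w)=\max_{(\vec y,b)\in V_k}(b-\vec y\cdot\vec w)\enspace.
\end{equation}
The 1-norm soft margin SVM has the hinge loss, $V_k=\{(\vec y_k,1),(\vec 0,0)\}$. We allow arbitrary non-empty finite sets $V_k$, which also covers multiclass and structured SVMs, support vector regression and quantile regression. Let $R>0$ bound the norms of all the vectors $\vec y$ involved. A pair of $V_k$ is \emph{active} at $\vec w$ if it attains the maximum in (\ref{obj}).

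Stochastic gradient descent starts from $\vec w=\vec 0$. When the index $k$ is presented, it takes any pair $(\vec y,b)\in V_k$ active at $\vec w$ and performs the update
\begin{equation}\label{sgd}
\vec w\leftarrow(1-\eta\lambda)\vec w+\eta\vec y\enspace.
\end{equation}
Thus, as in NORMA and Pegasos and unlike in \cite{PT12}, shrinking takes place at every presentation. An \emph{epoch} presents every index exactly once. The order may change from one epoch to the next and may be chosen by an adversary.

We specify the learning rates through weights $\omega_t>0$ assigned to the epochs $t=0,1,\dots$ and a counter $A$ with initial value $A_0>0$. At each presentation of epoch $t$ the counter is increased by $\omega_t/m$, and its new value determines $\eta=\omega_t/(m\lambda A)$. The shrinking factor $1-\eta\lambda$ is then the ratio of the old value of $A$ to the new one. In terms of $\vec a=\lambda A\vec w$, rule (\ref{sgd}) reads
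\begin{equation}\label{perc}
\vec a\leftarrow\vec a+\frac{\omega_t}{m}\,\vec y,\qquad A\leftarrow A+\frac{\omega_t}{m}\enspace.
\end{equation}
For the hinge loss this is a perceptron with the margin condition $\vec a\cdot\vec y_k\le\lambda A$. This change of variables is the one used in \cite{PT12,PT13}. We write $\vec w_t,\vec a_t,A_t$ for the values at the beginning of epoch $t$.

The epochs are grouped in \emph{cycles} $j=1,2,\dots$. Cycle $j$ consists of the $n_j+1$ epochs $T_{j-1}\le t<T_j$, where $T_0=0$. They share a total weight $W_j$ in the proportions used in Euler summation,
\begin{equation}\label{binom}
\omega_{T_{j-1}+i}=W_j\,2^{-n_j}\binom{n_j}{i},\qquad i=0,\dots,n_j\enspace.
\end{equation}
Since $2^{-n}\binom ni\le n^{-1/2}$, the squares of these weights add up to at most $W_j^2n_j^{-1/2}$. The output of cycle $j$ is the normalized sum of the updates made during it,
\begin{equation}\label{out}
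\hat{\vec w}_j=\frac{\vec a_{T_j}-\vec a_{T_{j-1}}}{\lambda W_j}\enspace.
\end{equation}
Equivalently, $\hat{\vec w}_j$ is a second vector updated by (\ref{sgd}) with the same vectors $\vec y$ as the first, but with its own counter, which is reset to zero when a cycle begins.

\begin{algorithm}[t]
\caption{The margin perceptron with binomial shrinking (hinge loss)}
\begin{algorithmic}
\STATE $\vec a\leftarrow\vec 0$, \ $A\leftarrow A_0$
\FOR{$j=1,2,\dots$}
\STATE $\hat{\vec a}\leftarrow\vec 0$, \ $\hat b\leftarrow0$
\FOR{$i=0,\dots,n_j$}
\STATE $\nu\leftarrow W_j2^{-n_j}\binom{n_j}{i}/m$
\FOR{all $k\in\{1,\dots,m\}$, in any order}
\STATE \textbf{if} $\vec a\cdot\vec y_k\le\lambda A$ \textbf{then} \ $\vec a\leftarrow\vec a+\nu\vec y_k$, \ $\hat{\vec a}\leftarrow\hat{\vec a}+\nu\vec y_k$, \ $\hat b\leftarrow\hat b+\nu$
\STATE $A\leftarrow A+\nu$
\ENDFOR
\ENDFOR
\STATE $\hat{\vec w}_j\leftarrow\hat{\vec a}/(\lambda W_j)$, \ ${\cal L}_j\leftarrow\hat b/W_j-\frac\lambda2\|\hat{\vec w}_j\|^2$
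\ENDFOR
\end{algorithmic}
\end{algorithm}

Complete epochs also provide a lower bound on the optimum, as noticed in \cite{PT13}. Let $\hat b_j$ be the sum of $\omega_tb/m$ over the pairs $(\vec y,b)$ used in cycle $j$, and set ${\cal L}_j=\hat b_j/W_j-\frac\lambda2\|\hat{\vec w}_j\|^2$. Averaging $b-\vec y\cdot\vec w^*\le\ell_k(\vec w^*)$ over the cycle gives $\hat b_j/W_j-\lambda\hat{\vec w}_j\cdot\vec w^*\le\frac1m\sum_k\ell_k(\vec w^*)$. Adding $\frac\lambda2\|\vec w^*\|^2$ to both sides we obtain
\begin{equation}\label{dual}
\frac\lambda2\|\hat{\vec w}_j-\vec w^*\|^2\le F(\vec w^*)-{\cal L}_j\enspace,
\end{equation}
with equality if all the pairs used in the cycle are active at $\vec w^*$.

We consider two schedules. The \emph{doubling schedule} has no parameters:
\[
A_0=1,\qquad W_j=1,\qquad n_j=2^j\qquad(j=1,2,\dots)\enspace.
\]
Its outputs are $\hat{\vec w}_j=(j+1)\vec w_{T_j}-j\,\vec w_{T_{j-1}}$. The \emph{damped schedule}, with an odd integer $n\geq1$ and $0<\theta\le1/2$ as parameters, is finite:
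\[
A_0=1/n,\qquad W_j=\theta^{j-1},\qquad n_j=n\qquad(j=1,\dots,d+2)\enspace.
\]
It returns the output of a cycle with the largest ${\cal L}_j$.

\section{Theoretical Analysis}
We first study an iteration without shrinking. Let $h=\frac1m\sum_{k=1}^mh_k$, where each $h_k(\vec z)$ is the maximum of finitely many affine functions $\beta-\vec v\cdot\vec z$ with $\|\vec v\|\le D$, for some $D>0$. Assume that $h$ attains its minimum and that this minimum is $0$, and let $K$ be the set of minimizers. In a \emph{descent on $h$} the presentation of $k$ in epoch $t$ causes the step $\vec z\leftarrow\vec z+(\omega_t/m)\vec v$, where $\beta-\vec v\cdot\vec z$ attains the maximum in $h_k$ at the current point.

A \emph{piece} is an average $\phi(\vec z)=\beta-\vec g\cdot\vec z$ of $m$ of these affine functions, one for each $k$, and $\vec g$ is its \emph{direction}. There are finitely many pieces and $h$ is their maximum. The choices made in epoch $t$ form a piece $\phi_t$ with direction $\vec g_t$, and
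\[
\vec z_{t+1}=\vec z_t+\omega_t\vec g_t\enspace.
\]

Two constants describe the geometry of $h$. Hoffman's theorem \cite{Hof} states that the distance to the non-empty solution set of a finite system of linear inequalities is at most a constant multiple of the largest violation. Since $K$ is defined by the inequalities $\phi\le0$, there is $\mu\in(0,D]$ such that
\begin{equation}\label{hof}
\mu\,{\rm dist}(\vec z,K)\le h(\vec z)\le D\,{\rm dist}(\vec z,K)\qquad\forall\vec z\enspace.
\end{equation}
Since the directions are finitely many, there is also $\Lambda>0$ such that
\begin{equation}\label{lam}
\sum_i|\xi_i|\le\Lambda\Big\|\sum_i\xi_i\vec g^{(i)}\Big\|
\end{equation}
for all linearly independent directions $\vec g^{(i)}$ and all real $\xi_i$. We set
\[
\kappa=D/\mu\ge1,\qquad c=(14\kappa)^{-4},\qquad\rho_t={\rm dist}(\vec z_t,K)\enspace.
\]
The next three lemmas are proved in the Appendix. The first is the standard estimate for incremental subgradient methods \cite{NB}.

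\begin{lemma}\label{l1}
In every epoch of a descent on $h$, and for every $\vec x\in K$,
\begin{gather}
h(\vec z_t)-D^2\omega_t\le\phi_t(\vec z_t)\le h(\vec z_t)\enspace,\label{near}\\
\|\vec z_{t+1}-\vec x\|^2\le\|\vec z_t-\vec x\|^2-2\omega_th(\vec z_t)+3D^2\omega_t^2\enspace.\label{fejer}
\end{gather}
\end{lemma}

The second lemma says that a cycle ends very close to $K$. The mechanism is that of geometrically decreasing steps \cite{Gof}, but the binomial shape removes the need to know $\kappa$.

\begin{lemma}\label{l2}
Let $n_j\ge1/c$ and $T_{j-1}\le\tau<T_j$. If the epochs $\tau,\dots,T_j-1$ form a descent on $h$, then
\[
\rho_{T_j}\le\max\Big\{\rho_\tau-\frac\mu2\sum_{t=\tau}^{T_j-1}\omega_t,\ \ 4\kappa DW_j\exp(-cn_j)\Big\}\enspace.
\]
\end{lemma}

The third lemma connects descents with shrinking. By the optimality of $\vec w^*$ there is, for each $k$, a convex combination $(\bar{\vec y}_k,\bar b_k)$ of the pairs of $V_k$ active at $\vec w^*$ such that
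\begin{equation}\label{kkt}
\lambda\vec w^*=\frac1m\sum_{k=1}^m\bar{\vec y}_k\enspace.
\end{equation}
In particular, $\lambda\|\vec w^*\|\le R$. We associate with problem (\ref{obj}) the functions
\begin{equation}\label{local}
h_k(\vec z)=\max\left\{-(\vec y-\lambda\vec w^*)\cdot\vec z\ :\ (\vec y,b)\in V_k\text{ active at }\vec w^*\right\}
\end{equation}
and take $D=2R$. By (\ref{kkt}) their average satisfies $h\ge0=h(\vec 0)$. In statements about (\ref{obj}) the constants $\kappa$, $c$ and $\Lambda$ refer to this $h$, so they depend only on the training set and on $\lambda$. We also fix $r>0$ such that, whenever $\|\vec w-\vec w^*\|\le r$, every pair active at $\vec w$ is active at $\vec w^*$. Such an $r$ exists because the sets $V_k$ are finite.

\begin{lemma}\label{l3}
Let $S^2=A_0^2+\sum_t\omega_t^2$ and $\vec z=\vec a-\lambda A\vec w^*=\lambda A(\vec w-\vec w^*)$. Throughout a run of (\ref{perc}) we have $\|\vec z\|\le5RS$. If $\lambda rA_\tau\ge5RS$, then from epoch $\tau$ onwards only pairs active at $\vec w^*$ are used, and $\vec z$ performs a descent on the function $h$ given by (\ref{local}).
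\end{lemma}

In terms of $\vec z$ the error of the output (\ref{out}) is
\begin{equation}\label{err}
\hat{\vec w}_j-\vec w^*=\frac{\vec z_{T_j}-\vec z_{T_{j-1}}}{\lambda W_j}\enspace.
\end{equation}
We must therefore show that a cycle returns almost exactly to its starting point. Lemma~\ref{l2} places both ends of the cycle near $K$, but $K$ can be a large set, and the steps in the middle of the cycle are only polynomially small. The following lemma, which is the heart of the argument, rules out a drift along $K$.

\begin{lemma}\label{l4}
Suppose that the weights follow the doubling schedule and that from some epoch onwards $\vec z_t$ is a descent on $h$. Then $\vec z_t$ converges to a point $\vec z_\infty\in K$. For all large $t$ we have $\phi_t(\vec z_\infty)=0$ and
\begin{equation}\label{sharp}
\|\vec z_t-\vec z_\infty\|\le\Lambda h(\vec z_t)\enspace.
\end{equation}
Moreover, $\|\vec z_{T_j}-\vec z_\infty\|\le4\kappa\Lambda D^2\exp(-c2^j)$ for all large $j$.
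\end{lemma}

\begin{proof}
Let $\varepsilon_j=4\kappa D\exp(-c2^j)$. For all large $j$ we have $\varepsilon_j\le\mu/2$ and, by Lemma~\ref{l2},
\[
\rho_{T_j}\le\max\{\rho_{T_{j-1}}-\mu/2,\ \varepsilon_j\}\enspace.
\]
A distance cannot keep decreasing by $\mu/2$. Hence $\rho_{T_j}\le\varepsilon_j$ for one such $j$ and then, by induction, for all later ones.

We have $\sum_t\omega_t^2\le\sum_j2^{-j/2}<3$. By (\ref{fejer}), for every $\vec x\in K$ the quantity $\|\vec z_t-\vec x\|^2+3D^2\sum_{s\ge t}\omega_s^2$ does not increase during the descent. So the sequence $\vec z_{T_j}$ is bounded and has an accumulation point $\vec z_\infty$, which lies in $K$ because $\rho_{T_j}\to0$. The choice $\vec x=\vec z_\infty$ now shows that $\vec z_t\to\vec z_\infty$.

Call a piece recurrent if it equals $\phi_t$ for infinitely many $t$. Passing to the limit in (\ref{near}) along these epochs we see that every recurrent piece vanishes at $\vec z_\infty$. Let $t$ be so large that only recurrent pieces occur from epoch $t$ onwards. The vector $\vec x=\vec z_\infty-\vec z_t=\sum_{s\ge t}\omega_s\vec g_s$ lies in the cone generated by their directions, since a finitely generated cone is closed. By Carath\'eodory's theorem $\vec x=\sum_i\xi_i\vec g^{(i)}$, where $\xi_i\ge0$ and the $\vec g^{(i)}$ are linearly independent directions of recurrent pieces $\phi^{(i)}$. Therefore, by (\ref{lam}),
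\[
\|\vec x\|^2=\sum_i\xi_i\,\vec g^{(i)}\cdot(\vec z_\infty-\vec z_t)
=\sum_i\xi_i\big(\phi^{(i)}(\vec z_t)-\phi^{(i)}(\vec z_\infty)\big)\le\Lambda\|\vec x\|\,h(\vec z_t)\enspace.
\]
This proves (\ref{sharp}). The last claim follows from $h(\vec z_{T_j})\le D\rho_{T_j}\le D\varepsilon_j$. \qed
\end{proof}

We can now prove the main result. For separable patterns, $\gamma_{\rm d}$ denotes the maximum of $\min_k\vec u\cdot\vec y_k$ over unit vectors $\vec u$.

\begin{theorem}\label{t1}
Consider any problem (\ref{obj}) and any run of (\ref{sgd}) with the doubling schedule, the orders within the epochs being arbitrary. Let $j$ be the last cycle completed within the first $t$ epochs. Then, for all large $t$,
\begin{equation}\label{main}
\|\hat{\vec w}_j-\vec w^*\|\le\exp(-ct/10)\enspace.
\end{equation}
If the loss is the hinge loss, the patterns are separable and $\lambda\le\gamma_{\rm d}^2/m$, then for all large $t$ the margin $\gamma'_{\rm d}=\min_k\hat{\vec w}_j\cdot\vec y_k/\|\hat{\vec w}_j\|$ satisfies
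\begin{equation}\label{frac}
f\equiv\gamma'_{\rm d}/\gamma_{\rm d}\ge1-2R\exp(-ct/10)\enspace.
\end{equation}
In all cases every cycle obeys the computable after-run bound
\begin{equation}\label{after}
\frac\lambda2\|\hat{\vec w}_j-\vec w^*\|^2\le F(\hat{\vec w}_j)-{\cal L}_j\enspace,
\end{equation}
the right-hand side of which is $O(\exp(-ct/10))$.
\end{theorem}

\begin{proof}
For the doubling schedule $S\le2$ and $A_t\to\infty$. By Lemma~\ref{l3} the sequence $\vec z_t$ is eventually a descent on $h$. Lemma~\ref{l4} and (\ref{err}) then give, for all large $j$,
\[
\|\hat{\vec w}_j-\vec w^*\|\le\frac{8\kappa\Lambda D^2}{\lambda}\exp(-c2^{j-1})\enspace.
\]
Since $t<T_{j+1}=2^{j+2}+j-1\le9\cdot2^{j-1}$, this implies (\ref{main}).

In the separable case let $\vec u$ be the direction of maximum margin. The optimality conditions of the hard margin problem give $\vec u/\gamma_{\rm d}=\sum_k\alpha_k\vec y_k$, where $\alpha_k\ge0$ and $\alpha_k=0$ unless $\vec u\cdot\vec y_k=\gamma_{\rm d}$. Taking the inner product with $\vec u/\gamma_{\rm d}$ yields $\sum_k\alpha_k=\gamma_{\rm d}^{-2}$, so that $m\lambda\alpha_k\in[0,1]$. Thus $\vec u/\gamma_{\rm d}$ satisfies the optimality condition (\ref{kkt}) with $\bar{\vec y}_k=m\lambda\alpha_k\vec y_k$, and it equals $\vec w^*$. If $\|\hat{\vec w}_j-\vec w^*\|\le\varepsilon<1/R$, then
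\[
f\ge\frac{1-R\varepsilon}{1+\gamma_{\rm d}\varepsilon}\ge1-2R\varepsilon\enspace,
\]
which proves (\ref{frac}).

Inequality (\ref{after}) follows from (\ref{dual}) and $F(\vec w^*)\le F(\hat{\vec w}_j)$. For large $j$, Lemma~\ref{l3} makes (\ref{dual}) an equality. Then $F(\hat{\vec w}_j)-{\cal L}_j=F(\hat{\vec w}_j)-F(\vec w^*)+\frac\lambda2\|\hat{\vec w}_j-\vec w^*\|^2$, which is $O(\|\hat{\vec w}_j-\vec w^*\|)$ because $F$ is locally Lipschitz. \qed
\end{proof}

\begin{remark}
The proof shows that at the ends of the cycles
\[
\vec w_{T_j}=\vec w^*+\frac{\vec z_\infty}{\lambda(j+1)}+O\big(\exp(-c2^j)\big)\enspace.
\]
The whole history of the run, including the orders of presentation, survives only through the vector $\vec z_\infty$, which shrinking scales down by a known factor. The output removes this term, in the manner of Richardson extrapolation (see \cite{Bach} for its use in optimization). Extrapolation ordinarily gains one power of $t$. Here there are no further powers to remove.
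\end{remark}

\begin{remark}
The constant shrinking of \cite{PT12} approaches the maximum margin only as its strength approaches a critical value determined by $\gamma_{\rm d}$. For (\ref{frac}) any positive lower bound on $\gamma_{\rm d}$ is enough, and none has to be known beforehand. The classical perceptron with unit learning rate and threshold $R^2$ finds a margin above $\gamma_{\rm d}/3$ within $3R^2/\gamma_{\rm d}^2$ updates \cite[Theorem 2 with $n=0$]{PT12}. The 2-norm soft margin problem is covered as well, since it is a hard margin problem in an extended space \cite{FS,CST}.
\end{remark}

In Theorem~\ref{t1} the rate is independent of the orders of presentation, but the time from which it applies may depend on them. The damped schedule gives a before-run bound valid for all orders at once.

\begin{theorem}\label{t2}
Consider any problem (\ref{obj}) and the damped schedule with
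\begin{equation}\label{nbig}
n\ge\max\left\{\left(\frac{20R}{\lambda r}\right)^4,\ (20\kappa)^4\ln\frac{2\kappa}{\theta}\right\}\enspace.
\end{equation}
Whatever the orders of presentation, the vector $\hat{\vec w}$ returned after the $(d+2)(n+1)$ epochs satisfies
\[
\|\hat{\vec w}-\vec w^*\|\le\frac{12\Lambda R^2}{\lambda}\,\theta\enspace.
\]
\end{theorem}

\begin{proof}
Here $S^2\le n^{-2}+\frac43n^{-1/2}$, so $5RS\le10Rn^{-1/4}$. By (\ref{nbig}) and $\ln(2\kappa/\theta)>1$ this is at most $\min\{\lambda r/2,\mu/4\}$. The first $\tau=(n+1)/2$ epochs have total weight $1/2$, and so do the remaining epochs of the first cycle. By Lemma~\ref{l3}, $\vec z_t$ is a descent on $h$ from epoch $\tau$ onwards. Since $\vec 0\in K$ we also have $\rho_\tau\le\|\vec z_\tau\|\le\mu/4$.

Condition (\ref{nbig}) gives $cn\ge2\ln(2\kappa/\theta)$. Hence $n\ge1/c$ and $4\kappa D\exp(-cn)\le\mu\theta^2$. We claim that
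\begin{equation}\label{ends}
\rho_{T_j}\le\mu\theta^2W_j\qquad(j=1,\dots,d+2)\enspace.
\end{equation}
For $j=1$ this is Lemma~\ref{l2} applied from epoch $\tau$. For $j>1$ it is Lemma~\ref{l2} applied to the whole cycle, because by induction $\rho_{T_{j-1}}\le\mu\theta W_j\le\mu W_j/2$.

For $j\ge2$ let $E_j$ be the linear span of the directions $\vec g_t$ occurring in cycles $j,\dots,d+2$, and let $E_{d+3}=\{\vec 0\}$. The $d+1$ inclusions $E_2\supseteq E_3\supseteq\dots\supseteq E_{d+3}$ between subspaces of $\mathbb R^d$ cannot all be strict. Fix $j\in\{2,\dots,d+2\}$ with $E_j=E_{j+1}$ and set
\[
\vec z'=\vec z_{T_{j-1}},\qquad\vec z''=\vec z_{T_j},\qquad\vec x=\vec z''-\vec z'\enspace.
\]
By (\ref{hof}) and (\ref{ends}), both $h(\vec z')$ and $h(\vec z'')$ are at most $D^2\theta W_j$. Note also that the pieces of (\ref{local}) are linear, $\phi(\vec z)=-\vec g\cdot\vec z$.

The vector $\vec x$ is a non-negative combination of directions, and by Carath\'eodory's theorem of linearly independent ones. Every direction satisfies $-\vec g\cdot\vec z'\le h(\vec z')$. So (\ref{lam}) gives
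\begin{equation}\label{one}
-\vec x\cdot\vec z'\le\Lambda\|\vec x\|D^2\theta W_j\enspace.
\end{equation}

Next consider an epoch $t\ge T_j$. From (\ref{near}) we have $\vec g_t\cdot\vec z_t\le D^2\omega_t$, while $\|\vec z_t-\vec z''\|\le D\sum_{T_j\le s<t}\omega_s$. The cycles after the $j$-th have total weight at most $2\theta W_j$. Consequently $\vec g_t\cdot\vec z''\le2D^2\theta W_j$. On the other hand, $-\vec g_t\cdot\vec z''\le h(\vec z'')$. Thus $|\vec g_t\cdot\vec z''|\le2D^2\theta W_j$ for all $t\geq T_j$. Since $\vec x\in E_j=E_{j+1}$, it is a linear combination of linearly independent directions of these later epochs, and (\ref{lam}) gives
\begin{equation}\label{two}
\vec x\cdot\vec z''\le2\Lambda\|\vec x\|D^2\theta W_j\enspace.
\end{equation}

Adding (\ref{one}) and (\ref{two}) we get $\|\vec x\|\le3\Lambda D^2\theta W_j$. By (\ref{err}) and $D=2R$, the output $\hat{\vec w}_j$ obeys the stated bound. For this cycle (\ref{dual}) is an equality, and the selected cycle has a value of ${\cal L}$ at least as large. By (\ref{dual}) its output is at least as close to $\vec w^*$. \qed
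\end{proof}

The constants in (\ref{nbig}) need not be known. For $s=1,2,\dots$ let stage $s$ run the damped schedule from scratch once for every integer $p$ with $0\le p\le s/2$, using $n=2^{s-p}+1$ and $\log_2\theta^{-1}=2^{s-2p}$. Let $\hat{\vec w}(t)$ be the output with the largest ${\cal L}$ among all the cycles completed within $t$ epochs, or $\vec 0$ if there is none.

\begin{corollary}\label{c1}
For every problem (\ref{obj}) there are constants $C,c'>0$ such that $\|\hat{\vec w}(t)-\vec w^*\|\le C\exp(-c't)$ for all $t$ and all orders of presentation.
\end{corollary}

\begin{proof}
Fix $p$ with $2^p\ge\max\{(20R/(\lambda r))^4,(20\kappa)^4\ln(4\kappa)\}$. In each stage $s\ge2p$ the run with this $p$ satisfies (\ref{nbig}), because $n>2^p\log_2\theta^{-1}$ and $\ln(2\kappa/\theta)\le\ln(4\kappa)\log_2\theta^{-1}$. The last step of the preceding proof also applies to a selection among several runs. So from the end of stage $s$ onwards the error is at most $(12\Lambda R^2/\lambda)\,2^{-2^{s-2p}}$. The first $s+1$ stages take $O(d2^s)$ epochs. The error never exceeds $2R/\lambda$, so the stages before $2p$ are absorbed in $C$. \qed
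\end{proof}

We now show that neither the second vector nor the complete epochs can be given up, and that the form of the rate is optimal.

\begin{theorem}\label{t3}
Let (\ref{sgd}) be run with the hinge loss and arbitrary prescribed learning rates in $[0,1/\lambda)$, one for each presentation.
\begin{enumerate}
\item[(i)] Let $\vec y_1=\vec y_2=(1,1)$, $\vec y_3=(1,0)$ and $\lambda=1/3$. For any prescribed convex combination $\bar{\vec w}$ of the iterates $\vec w_1,\dots,\vec w_T$ at the ends of the first $T$ epochs, there are orders of presentation for which $\|\bar{\vec w}-\vec w^*\|\ge1/(24T)$.
\item[(ii)] Let $\vec y_1=(1,0)$, $\vec y_2=(0,1)$ and $\lambda=1$, and let $N$ patterns be drawn uniformly with replacement. Any prescribed linear combination $\bar{\vec w}$ of the iterates has ${\rm E}\|\bar{\vec w}-\vec w^*\|^2\ge1/(2N+2)$.
\item[(iii)] Let there be a single pattern $y\in[1,2]$ and let $\lambda=1$. For each $N$ let $\bar w_N$ be a linear combination of the first $N$ iterates, with coefficients and learning rates independent of $y$. For almost every $y$ we have $|\bar w_N-w^*|\ge3^{-N}$ for all large $N$.
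\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition (\ref{kkt}) holds for $\vec w^*=(1,0)$ with $\bar{\vec y}_1=\bar{\vec y}_2=\vec 0$ and $\bar{\vec y}_3=\vec y_3$. Let $A$ start at $1$ and be divided by $1-\eta\lambda$ at each presentation, and let $\nu\ge0$ denote its increment. The vector $\vec a=A\vec w/3=(a',a'')$ then receives $\nu\vec y_k$ on a margin error and is otherwise unchanged. Consider the first $t\ge1$ epochs. Let $\nu^*$ be the largest increment in them. Let $\Delta$ be $1$ plus the sum, over these epochs, of the difference between the largest and the smallest increment of the epoch. Let $P$ be the running total of the increments at the presentations of $\vec y_3$. At all times $a'-a''\le P$, and $a''$ is non-negative and non-decreasing.

In order I we present $\vec y_3$ at the position with the smallest increment of each epoch. After $t$ epochs $A\ge3P+\Delta$, so the iterate $(w'_{\rm I},w''_{\rm I})$ satisfies
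\[
1-w'_{\rm I}+w''_{\rm I}\ge1-3P/A\ge\Delta/A\enspace.
\]

In order II every epoch is $\vec y_1,\vec y_2,\vec y_3$. Consider the epoch containing $\nu^*$, all the increments of which are at least $\nu^*-\Delta$. The values $A^\circ,P^\circ$ at its beginning satisfy $3P^\circ\le A^\circ+2\Delta$. If $\vec y_2$ is added in this epoch, then afterwards $a''\ge\nu^*-\Delta$. If it is not, then at its presentation
\[
P^\circ+2a''\ge\vec a\cdot\vec y_2\ge(A^\circ+\nu^*-\Delta)/3\enspace.
\]
In both cases $6a''\ge\nu^*-3\Delta$ after $t$ epochs, that is, $2w''_{\rm II}\ge(\nu^*-3\Delta)/A$.

Combining the two orders and using $\Delta\ge1$ and $A\le1+3t\nu^*$, we find
\[
4(1-w'_{\rm I}+w''_{\rm I})+2w''_{\rm II}\ge\frac{\nu^*+\Delta}{A}\ge\frac1{3t}\ge\frac1{3T}\qquad(1\le t\le T)\enspace.
\]
The left-hand side is affine in the two iterates, so the bound $1/(3T)$ passes to convex combinations. That side is at most $4\sqrt2+2<8$ times the larger of the two distances from $\vec w^*$, and (i) follows.

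(ii) Here $\vec w^*=(1/2,1/2)$. The coordinates of the iterates stay below $1$, so every presentation is a margin error. Hence $\bar{\vec w}=\sum_{s=1}^N\xi_s\vec y_{k_s}$ with deterministic $\xi_s$ and independent uniform $k_s$. With $\xi=\sum_s\xi_s$,
\[
2\,{\rm E}\|\bar{\vec w}-\vec w^*\|^2=(\xi-1)^2+\sum_s\xi_s^2\ge(\xi-1)^2+\frac{\xi^2}N\ge\frac1{N+1}\enspace.
\]

(iii) Here $w^*=1/y$, and $\bar w_N=\xi y$ with $\xi$ determined by the set of presentations that were margin errors. So $\xi$ belongs to a set of at most $2^N$ numbers which is independent of $y$. An error below $3^{-N}$ forces $|\xi-y^{-2}|<3^{-N}$, which confines $y^{-2}$ to a set of measure at most $2(2/3)^N$. The Borel--Cantelli lemma completes the proof. \qed
\end{proof}

Lemma~\ref{l4} also has a consequence outside learning. Consider a feasible linear program
\begin{equation}\label{lp}
\max\ \sum_{k=1}^m\vec\pi_k\cdot\vec x_k\quad\text{subject to}\quad\sum_{k=1}^mB_k\vec x_k=\vec s,\quad\vec x_k\in X_k\enspace,
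\end{equation}
where the $X_k$ are polytopes. Coupling inequalities can be brought to this form with bounded slack variables. The incremental Lagrangian subgradient method keeps a vector of multipliers $\vec z$. When $k$ is presented, it picks a vertex $\vec x$ of $X_k$ maximizing $\vec\pi_k\cdot\vec x-\vec z\cdot B_k\vec x$ and sets $\vec z\leftarrow\vec z+(\omega_t/m)(B_k\vec x-\vec s/m)$. For $m=1$ this is the ordinary Lagrangian subgradient method. It is classical that suitable averages of the chosen vertices approach the optimal set \cite{Sho,SC,LPS}, but the rates known to us are polynomial \cite{NO,SHN}.

\begin{theorem}\label{t4}
Run this method on (\ref{lp}) with the doubling schedule, from any initial multipliers. Let $\hat{\vec x}_k$ be the average, with weights $\omega_t$, of the vertices of $X_k$ chosen in the last cycle completed within $T$ epochs. Then the distance of $(\hat{\vec x}_1,\dots,\hat{\vec x}_m)$ from the optimal set is at most $\exp(-cT/10)$ for all large $T$, where $c>0$ depends only on the program.
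\end{theorem}

\begin{proof}
Let $\Pi$ be the optimal value, and let $h_k(\vec z)$ be the maximum over the vertices $\vec x$ of $X_k$ of $\vec\pi_k\cdot\vec x-\Pi/m-\vec z\cdot(B_k\vec x-\vec s/m)$. By linear programming duality their average $h$ attains the minimum $0$, and the method is a descent on $h$. Let $j$ be the cycle in question. Summing its steps gives
\[
\vec\delta\equiv\sum_kB_k\hat{\vec x}_k-\vec s=m(\vec z_{T_j}-\vec z_{T_{j-1}})\enspace.
\]
By Lemma~\ref{l4} and $T<9\cdot2^{j-1}$, this vector is $O(\exp(-cT/9))$. For large $j$ every piece used in the cycle vanishes at $\vec z_\infty$. Averaging these identities yields $\sum_k\vec\pi_k\cdot\hat{\vec x}_k-\Pi=\vec z_\infty\cdot\vec\delta$. As $\hat{\vec x}_k\in X_k$, all the linear constraints defining the optimal set are violated by $O(\exp(-cT/9))$, and Hoffman's theorem gives the claim. \qed
\end{proof}

\section{Implementation}
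With the hinge loss and the doubling schedule, a presentation costs one inner product and, on a margin error, two additions of the pattern. Shrinking is carried out implicitly through the scalar $A$, so sparse patterns are processed in time proportional to their number of non-zero attributes. The working memory consists of $\vec a$, $\hat{\vec a}$ and a few scalars, however large $m$ is. One additional pass after a cycle evaluates (\ref{after}) and provides a rigorous stopping criterion.

The analysis assumes exact arithmetic. This deserves attention with the damped schedule, whose cycle weights range from $1$ down to $\theta^{d+1}$ and call for extended precision. With the doubling schedule all the cycles have the same weight, and the output is accumulated directly rather than computed as a difference.

The constants $\kappa$, $\Lambda$ and $1/r$ can be very large, and the fourth powers in our bounds have not been optimized. Some dependence on the instance is unavoidable. Maxima of linear functions plus a quadratic already give polynomial lower bounds for subgradient methods if the dimension may grow with the accuracy \cite{NY}. At moderate accuracy the bounds of \cite{PT12}, which involve only $R/\gamma_{\rm d}$, may well be the smaller ones. We report no experiments and make no claim about running times in that regime.

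\section{Conclusions}
We have shown that the perceptron with margin and weight shrinking can reach the exact SVM solution with the same logarithmic dependence on the accuracy as dual solvers. It does so on every training set, with predetermined learning rates and without storing anything about individual patterns. Shrinking plays two roles in this result. The vector which detects the margin errors is shrunk mildly, so that the process can settle, while the vector which is returned is shrunk strongly, so that it forgets how the process settled. Theorem~\ref{t3} shows that a single vector following the stochastic gradient rule cannot do both. It remains open whether the same rate is attainable on every training set when shrinking is applied only on margin errors.

\appendix
\section{Proof of Lemma 1}
\begin{proof}
After $i$ presentations of epoch $t$ the current point is within $iD\omega_t/m$ of $\vec z_t$. The affine function chosen next agrees with the corresponding $h_k$ at that point. Both functions are $D$-Lipschitz, so at $\vec z_t$ they differ by at most $2iD^2\omega_t/m$. Averaging over $i=0,\dots,m-1$ gives the first inequality of (\ref{near}). The second holds for every piece.

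For $\vec x\in K$ we have $\phi_t(\vec x)\le0$, and therefore
\[
\vec g_t\cdot(\vec z_t-\vec x)=\phi_t(\vec x)-\phi_t(\vec z_t)\le-h(\vec z_t)+D^2\omega_t\enspace.
\]
Expanding $\|\vec z_t-\vec x+\omega_t\vec g_t\|^2$ and using $\|\vec g_t\|\le D$ gives (\ref{fejer}). \qed
\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
Apply (\ref{fejer}) to the point of $K$ nearest to $\vec z_t$. With (\ref{hof}) this gives
\[
\rho_{t+1}^2\le\rho_t^2-2\mu\omega_t\rho_t+3D^2\omega_t^2\enspace.
\]
If $\rho_t\ge3\kappa D\omega_t$, then $\rho_t\ge\mu\omega_t/2$ and the right-hand side is at most $\rho_t^2-\mu\omega_t\rho_t\le(\rho_t-\mu\omega_t/2)^2$. Otherwise $\rho_{t+1}\le\rho_t+D\omega_t\le4\kappa D\omega_t$. Thus
\[
\rho_{t+1}\le\max\{\rho_t-\mu\omega_t/2,\ 4\kappa D\omega_t\}\enspace.
\]
By induction, $\rho_{T_j}$ is at most the largest of $\rho_\tau-\frac\mu2\sum_{\tau\le t<T_j}\omega_t$ and the numbers
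\[
Q_t=4\kappa D\omega_t-\frac\mu2\sum_{t<s<T_j}\omega_s\qquad(\tau\le t<T_j)\enspace.
\]
It remains to show that $Q_t\le4\kappa DW_j\exp(-cn_j)$.

Write $n=n_j$, $p_l=2^{-n}\binom nl$ and $t=T_{j-1}+i$, so that $\omega_t=W_jp_i$. Let $q=\lceil16\kappa^2\rceil\le17\kappa^2$ and $\sigma=1/(8q)$. Then $128q^2\le(14\kappa)^4=1/c\le n$.

Suppose first that $i+q\le n(\frac12+\sigma)$. For $i\le l<i+q$ we have
\[
\frac{p_{l+1}}{p_l}=\frac{n-l}{l+1}\ge\frac{1-2\sigma}{1+2\sigma}\ge1-\frac1{2q}\enspace.
\]
By Bernoulli's inequality each of $p_{i+1},\dots,p_{i+q}$ is at least $p_i/2$. Hence $Q_t\le\mu\omega_t(4\kappa^2-q/4)\le0$.

Otherwise $i>n(\frac12+\frac\sigma2)$, because $q\le n/(16q)=n\sigma/2$. By Hoeffding's inequality \cite{Hoe}, the number of heads in $n$ tosses of a fair coin is at least $n(\frac12+x)$ with probability at most $\exp(-2nx^2)$, for $x\geq0$. So
\[
p_i\le\exp(-n\sigma^2/2)=\exp\big(-n/(128q^2)\big)\le\exp(-cn)\enspace,
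\]
and the claim follows from $Q_t\le4\kappa DW_jp_i$. \qed
\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
By (\ref{perc}), a presentation in epoch $t$ adds $(\omega_t/m)(\vec y-\lambda\vec w^*)$ to $\vec z$, and $\|\vec y-\lambda\vec w^*\|\le2R=D$. Let $(\vec y,b)\in V_k$ be the pair chosen at the current point $\vec w$. Then
\[
b-\vec y\cdot\vec w\ge\bar b_k-\bar{\vec y}_k\cdot\vec w,\qquad
\bar b_k-\bar{\vec y}_k\cdot\vec w^*\ge b-\vec y\cdot\vec w^*\enspace.
\]
Adding these inequalities shows that $(\vec y-\bar{\vec y}_k)\cdot\vec z\le0$ at the current $\vec z$. If $i$ presentations of the epoch have already taken place, then $\|\vec z-\vec z_t\|\le iD\omega_t/m$, and so $(\vec y-\bar{\vec y}_k)\cdot\vec z_t\le iD^2\omega_t/m$.

Every index occurs once in the epoch. By (\ref{kkt}), $\vec z_{t+1}-\vec z_t$ is therefore $\omega_t$ times the average of the $m$ vectors $\vec y-\bar{\vec y}_k$. Its norm is at most $D\omega_t$ and its inner product with $\vec z_t$ is at most $D^2\omega_t^2/2$. Hence
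\[
\|\vec z_{t+1}\|^2\le\|\vec z_t\|^2+8R^2\omega_t^2\enspace.
\]
As $\|\vec z_0\|=\lambda A_0\|\vec w^*\|\le RA_0$, we obtain $\|\vec z_t\|\le\sqrt8RS$. Within an epoch $\vec z$ moves by at most $2R\omega_t\le2RS$. Thus $\|\vec z\|\le5RS$ at all times.

If $\lambda rA_\tau\ge5RS$, then from epoch $\tau$ onwards $\|\vec w-\vec w^*\|=\|\vec z\|/(\lambda A)\le r$, so the chosen pairs are active at $\vec w^*$. Every pair of $V_k$ active at $\vec w^*$ satisfies
\[
b-\vec y\cdot\vec w=\ell_k(\vec w^*)-\frac{\vec y\cdot\vec z}{\lambda A}\enspace.
\]
Among these pairs the chosen one therefore maximizes $-\vec y\cdot\vec z$, and hence also $-(\vec y-\lambda\vec w^*)\cdot\vec z$. This is exactly the rule of a descent on $h$. \qed
\end{proof}

\end{document}
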